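# The Rate of Convergence in the Marčenko–Pastur Law for Heavy-Tailed Sample Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n$ be the Pearson correlation matrix of an $n$ by $p$ array of i.i.d. non-degenerate real random variables, with $p/n$ bounded away from zero and infinity. Let $\Delta_n$ be the Kolmogorov distance between its eigenvalue distribution and the Marčenko–Pastur law of ratio $p/n$. Let $\theta_n$ be the expected sum of the fourth powers of a centered column scaled to unit length. Without moment or symmetry assumptions, we show that with overwhelming probability $\Delta_n$ lies between two constant multiples of $\theta_n^2$, up to an additive error $n^{-1+\varepsilon}$. For tails of order $x^{-\alpha}$ with $2<\alpha<3$, the exact order of $\Delta_n$ is therefore $n^{2-\alpha}$. For the sample covariance matrix of such data, with mean zero and variance one, the distance is at least of the order of the square root of this.

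*AMS subject classification.* 60B20, 60F15, 62H20.

*Keywords and phrases.* Sample correlation matrix, Marčenko–Pastur law, rate of convergence, heavy tails, self-normalization.

## 1 Introduction

To test whether $p$ variates with unknown means and variances are independent, one may compare the spectrum of the sample correlation matrix with its limit under the null hypothesis. Jiang (2004, Theorem 1.2) showed that this limit is the Marčenko–Pastur law when the data are i.i.d. with finite variance and $p$ is proportional to the sample size. He proved it by comparison with the sample covariance matrix, and gave no rate. We determine how far his theorem can be made quantitative. For heavy tails, the correlation matrix turns out to converge much faster than the matrix with which it was compared.

Rates for covariance matrices go back to Bai (1993) and Götze and Tikhomirov (2004). For correlation matrices with subexponential tails, the local laws of Bao, Pan and Zhou (2012) and Pillai and Yin (2012) describe the spectrum almost down to the eigenvalue spacing.

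For heavy tails, Bai and Zhou (2008) extended Jiang's theorem to the domain of attraction of the normal law, and Dong and Yao (2025) gave necessary and sufficient conditions. Heiny and Yao (2022) found a different limit for tail index $\alpha<2$. Li, Pan, Xie and Zhou (2024) proved a local law for regularly varying tails and showed that $\alpha=3$ is critical for the central limit theorem for linear statistics; see also Heiny, Hu and Seo (2026). Phase transitions of the extreme eigenvalues are studied by Lin et al. (2026) and Li et al. (2026). To our knowledge, matching upper and lower bounds on the Kolmogorov distance have not been obtained when the variance is finite and the fourth moment is infinite.

We need some notation. Let $X_n$ be an $n$ by $p$ matrix of independent copies of a non-degenerate real random variable $\xi$, with columns $x_1,\dots,x_p$. Put $e=(1,\dots,1)^T$, let $\bar x_j$ be the average of the entries of $x_j$, and set
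$$y_j=\frac{x_j-\bar x_je}{\|x_j-\bar x_je\|},\qquad R_n=(y_j^Ty_l)_{j,l\le p}.$$
We condition on no column being constant. For a fixed law of $\xi$, this excludes an event of exponentially small probability.

Write $F^A$ for the empirical distribution function of the eigenvalues of $A$. Let $\gamma=p/n$, and let $F_\gamma$ be the Marčenko–Pastur distribution function. It has density $(2\pi\gamma x)^{-1}\sqrt{(x_+-x)(x-x_-)}$ between $x_\pm=(1\pm\sqrt\gamma)^2$, and mass $(1-1/\gamma)_+$ at zero. Define
$$\Delta_n=\sup_x|F^{R_n}(x)-F_\gamma(x)|,\qquad \theta_n=E\sum_{i=1}^n y_1(i)^4,$$
where $y_1(i)$ is the $i$-th coordinate of $y_1$. Always $1/n\le\theta_n\le1$.

In the first two theorems, $\kappa\ge1$ and $0<\varepsilon\le1/8$ are fixed, and $1/\kappa\le p/n\le\kappa$. The positive constants $c,C,n_0$ depend only on $\kappa$ and $\varepsilon$, and not on the law of $\xi$. We begin with the lower bound.

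**Theorem 1.1.** *If $n\ge n_0$ and $\theta_n\ge n^{-1/2+\varepsilon}$, then*
$$P(\Delta_n\ge c\,\theta_n^2)\ge1-\exp(-n^c).$$

This order is attained for every population.

**Theorem 1.2.** *If $n\ge n_0$, then*
$$P\big(\Delta_n\le C(\theta_n^2+n^{-1+2\varepsilon})\big)\ge1-\exp(-n^c).$$

Below, $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

**Corollary 1.1.** *Suppose that $p/n$ has a limit in $(0,\infty)$ and that the law of $\xi$ is fixed, with $E\xi^2<\infty$.*

*(i) If $P(|\xi|>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $2<\alpha<3$, then $\Delta_n\asymp n^{2-\alpha}$ almost surely.*

*(ii) We have $\Delta_n=O(n^{-1+\varepsilon})$ a.s. for every $\varepsilon>0$ if and only if $E|\xi|^\alpha<\infty$ for every $\alpha<3$.*

*(iii) For every positive sequence $a_n\to0$, there is a $\xi$ of finite variance with $\limsup\Delta_n/a_n=\infty$ a.s.*

By (iii), no rate can be added to Jiang's theorem under its own hypothesis. The next result shows that (i) and (ii) fail for the covariance matrix.

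**Theorem 1.3.** *Suppose that $p/n$ has a limit in $(0,\infty)$, $E\xi=0$, $E\xi^2=1$ and $P(|\xi|>x)\asymp x^{-\alpha}$ with $2<\alpha<4$. Let $S_n=X_n^TX_n/n$. For some $c>0$,*
$$P\Big(\sup_x|F^{S_n}(x)-F_\gamma(x)|\ge c\,n^{1-\alpha/2}\Big)\to1.$$

For example, take a standardized Student law with three degrees of freedom. The correlation matrix is within $n^{-1+o(1)}$ of the Marčenko–Pastur law, while the covariance matrix is at distance at least $cn^{-1/2}$.

**Remark 1.** The proofs of Theorems 1.1 and 1.2 use only that the columns are i.i.d. and that each has exchangeable entries. Their law may depend on $n$. In particular, for real triangular arrays, the fourth moment asked for in Remark 1 of Jiang (2004) is not needed for the convergence of $F^{R_n}$.

**Remark 2.** When $\theta_n\le n^{-1/2+o(1)}$, we obtain only $\Delta_n\le n^{-1+o(1)}$ and do not determine the subpolynomial factor. Complex data and the uncentered correlation matrix are not treated.

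Here is the idea of the proofs. As Dörnemann and Heiny (2022) observed, the main error in the Marčenko–Pastur equation is governed by $\theta_n$ times the variance of the diagonal of the resolvent. We show that this variance is itself of order $\theta_n$, which gives the lower bound. For $\alpha<2$, the same square is visible in the fourth moment of the limit law of Heiny and Yao (2022).

For the upper bound, we add the columns one at a time while moving the spectral parameter. This device goes back to Marčenko and Pastur (1967). Real versions appear in Batson, Spielman and Srivastava (2012) and Chafaï and Tikhomirov (2018), and complex versions in von Soosten and Warzel (2019). With heavy tails the resolvent cannot be controlled as it stands. We therefore reject some columns and reset some rows of the resolvent, and prove that all these changes together have rank $O(n\theta_n^2+n^{2\varepsilon})$. Section 2 contains the proofs.

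## 2 Proofs

Throughout, $n$ is large. Until the end of the proof of Theorem 1.2, $c$ and $C$ denote positive constants depending only on $\kappa$ and $\varepsilon$. An event is *overwhelming* if its probability is at least $1-\exp(-n^c)$.

For a vector or matrix $A$, let $|A|_k$ be the $\ell^k$ norm of its entries. For a matrix, $\|A\|$ is the operator norm, $\langle A\rangle$ is the average of the diagonal, and $\operatorname{Im}A=(A-A^*)/2\mathrm i$.

We use the inequality of Freedman (1975). For martingale differences with $|d_j|\le a$,
$$P\Big(\Big|\sum d_j\Big|\ge x,\ \sum E_{j-1}d_j^2\le V\Big)\le2\exp\Big(-\frac{x^2}{2V+2ax}\Big).$$

We first make the columns isotropic. With independent symmetric signs $\epsilon_j$, put
$$u^{(j)}=(1-1/n)^{1/2}y_j+\epsilon_je/n .$$
These are i.i.d. copies of an exchangeable vector $u$ with
$$|u|_2=1,\qquad \Big|\sum_iu_i\Big|=1,\qquad Euu^T=I/n,\qquad \theta_n/2\le E|u|_4^4\le2\theta_n .$$
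Let $E_j$ denote expectation given $u^{(1)},\dots,u^{(j)}$, and let $W_j=\sum_{l\le j}u^{(l)}u^{(l)T}$.

Let $\nu_t$ be the probability measure $(1-t)\delta_0+t\,dF_t$, with $\nu_0=\delta_0$. Its Stieltjes transform $w=\int(x-z)^{-1}\nu_t(dx)$ solves
$$z=-\frac1w+\frac t{1+w}.\tag{2.1}$$
Put $\Delta^*=\sup_x|F^{W_p}(x)-\nu_\gamma(-\infty,x]|$.

The Gram matrix of the $u^{(j)}$ has the same non-zero eigenvalues as $W_p$, and differs from $(1-1/n)R_n$ by rank one. Also, $xF_\gamma'(x)$ is bounded for $x>0$. Hence $|\Delta^*-\gamma\Delta_n|\le C/n$, and it suffices to prove Theorems 1.1 and 1.2 for $\Delta^*$.

**Lemma 2.1.** *Let $x\in\mathbb R^m$, $m\ge4$, be exchangeable, with $|x|_2\le1$, $|\sum x_i|\le2$ and $E|x|_4^4\le\theta$. For a complex matrix $A$, a complex vector $a$ and $k\ge4$,*
$$E\Big|\sum_{i\ne l}A_{il}x_ix_l\Big|^2\le Cm^{-2}|A|_2^2,\tag{2.2}$$
$$E\Big|\sum_i(A_{ii}-\langle A\rangle)x_i^2\Big|^2=(Ex_1^4-Ex_1^2x_2^2)\sum_i|A_{ii}-\langle A\rangle|^2,\tag{2.3}$$
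$$E|a^Tx|^2\le\frac{C|a|_2^2}m,\qquad E|a^Tx|^k\le C_k\Big(\frac\theta m|a|_k^k+\Big(\frac{|a|_2^2}m\Big)^{k/2}\Big).\tag{2.4}$$

**Proof.** The sums of $x_i^2x_j^2$, $x_i^2x_jx_l$ and $x_ix_jx_lx_r$ over distinct indices are fixed polynomials in the power sums of $x$, so they are bounded. The expectations of single terms are thus $O(m^{-2})$, $O(m^{-3})$ and $O(m^{-4})$. The left side of (2.2) is therefore at most
$$Cm^{-2}|A|_2^2+Cm^{-3}\sum_i\Big(\sum_l(|A_{il}|+|A_{li}|)\Big)^2+Cm^{-4}|A|_1^2,$$
and the Cauchy–Schwarz inequality gives (2.2). Expanding the square gives (2.3).

For (2.4), the mean $\bar x$ contributes at most $2|a|_2/\sqrt m$ to $a^Tx$. So we may center $x$ and consider $\sum a_ix_{\pi(i)}$, where $x$ is fixed with zero sum and $\pi$ is a uniform permutation.

Let $J_1,\dots,J_m$ be independent uniform indices. For each value taken, choose uniformly one position $i$ at which it is taken, and set $\pi(i)=J_i$. Match the remaining positions and values uniformly. By symmetry, $\pi$ is uniform. Given $\pi$, the index $J_i$ equals $\pi(i)$ with probability $q=1-(1-1/m)^m$, and is otherwise uniform on the other values. Thus
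$$E(x_{J_i}\mid\pi)=\Big(q-\frac{1-q}{m-1}\Big)x_{\pi(i)},$$
and the coefficient is at least $1/2$. Jensen's inequality reduces the problem to the sum $\sum a_ix_{J_i}$ of independent centered terms $Z_i$. Its variance gives the first bound in (2.4). The second follows from Rosenthal's inequality,
$$E\Big|\sum Z_i\Big|^k\le C_k\Big(\sum E|Z_i|^k+\Big(\sum E|Z_i|^2\Big)^{k/2}\Big).\qquad\square$$

**Proof of Theorem 1.1.** Let $\theta=E|u|_4^4$, so that $n\theta^2\ge n^{2\varepsilon}/4$. Put $H=(W_p+I)^{-1}$ and $m=\langle H\rangle$. Let $H_j$ be defined like $H$ with $u^{(j)}$ omitted. Then
$$H=H_j-\frac{g^{(j)}g^{(j)T}}{1+q_j},\qquad g^{(j)}=H_ju^{(j)},\qquad q_j=u^{(j)T}H_ju^{(j)}\in[0,1].$$
Write $V(A)=n^{-1}\sum_i(A_{ii}-\langle A\rangle)^2$. Omitting a column changes $H$ and $H^2$ by at most $2$ in trace norm. It therefore changes $m$, $V(H)$ and $V(H^2)$ by at most $C/n$. In particular, $\operatorname{Var}m\le C/n$.

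*(a) The diagonal of $H$.* Write $u,g,q$ for $u^{(1)},g^{(1)},q_1$. Omitting $u$ changes $H_{11}$ and $(H^2)_{11}$ by at most $2g_1^2+(H_1^2u)_1^2$. By the Efron–Stein inequality and (2.4), both entries have variance at most $C\theta$. Hence
$$EV(H)+EV(H^2)\le C\theta.\tag{2.5}$$

For a bound in the other direction, exchangeability gives $EH_1=aI+a'ee^T$. Since $(1+\gamma)^{-1}I\le EH_1\le I$, we have $a\ge c$ and $|a'|\le1/n$. Thus $E(g_1^2\mid u)\ge a^2u_1^2/2-n^{-2}$. Also $Eg_1^2\le1/n$, so
$$-\operatorname{Cov}(H_{11},u_1^2)=E\,\frac{g_1^2(u_1^2-1/n)}{1+q}\ge\frac12Eg_1^2u_1^2-\frac1{n^2}\ge\frac{c\theta}n.$$
Summing over the columns, $|\operatorname{Cov}(H_{11},(W_p)_{11})|\ge c\theta$. Since $\operatorname{Var}(W_p)_{11}\le\gamma\theta$, the Cauchy–Schwarz inequality gives $\operatorname{Var}H_{11}\ge c\theta$. Therefore
$$EV(H)=\operatorname{Var}H_{11}-\operatorname{Var}m\ge c\theta.$$

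*(b) The mean of $m$.* By (2.2), (2.3) and part (a),
$$\operatorname{Var}q\ge E(q-\langle H_1\rangle)^2\ge\tfrac12(\theta-2/n)\,EV(H_1)-C/n\ge c\theta^2 .$$
The function $f(x)=x/(1+x)$ satisfies $f''\le-1/4$ on $[0,1]$. Taking the trace of $HW_p=I-H$, and using $Eq=Em+O(1/n)$, we get
$$1-Em=\gamma Ef(q)\le\gamma f(Em)-c\theta^2 .$$
By (2.1), $m_0=\int(1+x)^{-1}\nu_\gamma(dx)$ satisfies $1-m_0=\gamma f(m_0)$. The map $x\mapsto x+\gamma f(x)$ is increasing with bounded slope, so $Em-m_0\ge c_1\theta^2$ for a constant $c_1>0$.

*(c) Concentration.* The martingale differences of $m$ are
$$d_j=-\frac1n(E_j-E_{j-1})\frac{u^{(j)T}H_j^2u^{(j)}}{1+q_j},\qquad |d_j|\le\frac1n .$$
Subtracting $\langle H_j^2\rangle/(1+\langle H_j\rangle)$ from the fraction does not change $d_j$. With $Z=V(H)+V(H^2)$, Lemma 2.1 then gives
$$E_{j-1}d_j^2\le Cn^{-2}(\theta E_{j-1}Z+1/n).$$
By (2.5) and Azuma's inequality, $\max_jE_jZ\le C\theta$ with overwhelming probability. Freedman's inequality with $V=C\theta^2/n$ shows that $|m-Em|\le c_1\theta^2/2$ with overwhelming probability.

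Finally, $|m-m_0|\le\Delta^*$ by integration by parts. $\square$

We need three more lemmas for Theorem 1.2. If $\operatorname{Im}A<0$, all eigenvalues of $A$ lie in the lower half-plane. Let $\operatorname{Arg}A$ be the sum of their arguments, taken in $(-\pi,0)$.

**Lemma 2.2.** *(i) If $\operatorname{Im}A_0<0$ and $\operatorname{Im}A_1<0$, then $|\operatorname{Arg}A_1-\operatorname{Arg}A_0|\le\pi\operatorname{rank}(A_1-A_0)$.*

*(ii) Let $G$ be complex symmetric, and let $GG^*\le\Lambda$ with $\Lambda$ real. For every matrix $X$ and every even $k\ge2$,*
$$|(GXG)_{il}|\le\|X\|(\Lambda_{ii}\Lambda_{ll})^{1/2},\qquad |GXG|_k\le\|X\|\,|\Lambda|_k .$$

**Proof.** (i) The polynomial $\det(A_0+x(A_1-A_0))$ has degree at most $\operatorname{rank}(A_1-A_0)$ and no zero in $[0,1]$. The argument of each linear factor varies by at most $\pi$ there.

(ii) Take $\|X\|=1$ and $A=GXG$. Complex conjugation gives $G^*G\le\Lambda$. Hence
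$$\begin{pmatrix}\Lambda&A\\A^*&\Lambda\end{pmatrix}\ge0,$$
which proves the first bound. The entrywise power $Z$ of order $k/2$ of this block matrix is also non-negative definite, by Schur's product theorem. So is the matrix $Z'$ obtained from $Z$ by changing the signs of the off-diagonal blocks. Thus $0\le\operatorname{tr}ZZ'=2|\Lambda|_k^k-2|A|_k^k$. $\square$

Next we choose coordinates for the spectral parameter. For $\zeta=r+\mathrm i\varphi$ with $r>0$ and $0<\varphi<\pi$, and for $0\le t\le\gamma$, put
$$v=\sqrt\gamma\,e^\zeta,\qquad w=-\frac1{1+v},\qquad z_t=(1+v)\Big(1+\frac tv\Big).$$
The map $v\mapsto z_t$ takes $\{\operatorname{Im}v>0,\ |v|^2>t\}$ bijectively onto the upper half-plane. By (2.1), $w$ is the Stieltjes transform of $\nu_t$ at $z_t$ for every $t$. Moreover,
$$\int\arg(x-z_t)\,\nu_t(dx)=\arg(-1-v)+t\big(\arg(1+w)+\operatorname{Im}v^{-1}\big).\tag{2.6}$$
Indeed, both sides are imaginary parts of analytic functions of $v$ with derivative $(1-t/v^2)/(1+v)$, and both tend to $-\pi/2$ as $v\to\mathrm i\infty$.

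Set
$$\omega=\frac{1+w}{|1+w|},\qquad\rho=\frac{\sin\varphi}{|1+v|},\qquad\tau=|v|^2-t .$$
Direct calculation gives
$$\frac w{1+w}=-\frac1v,\qquad \operatorname{Im}\omega=\operatorname{Im}\Big(-\frac\omega v\Big)=\rho,\qquad \operatorname{Im}w=\rho|1+w|,\qquad \operatorname{Im}z_t=\frac{\rho\tau}{|1+w|}.\tag{2.7}$$

For small $\delta>0$, let
$$\rho_0(\varphi)=\frac{\varphi(\pi-\varphi)}{\pi-\varphi+|\log\gamma|},\qquad \mathcal Z=\big\{\zeta:\ \delta\rho_0(\varphi)^{-2}\le r\le\min(\varphi,\pi-\varphi)\big\}.$$
Since $\rho_0$ is log-concave, $\mathcal Z$ is convex. It contains the disc of radius $1/4$ about $1+\mathrm i\pi/2$. On $\mathcal Z$ we have $|v|\asymp1$ and $|1+v|\asymp\pi-\varphi+|\log\gamma|$. Consequently $\rho\asymp\rho_0$, $cr\le\rho\le1$ and $cr\le\tau\le C$. It follows that
$$\rho^2\tau\ge c\delta,\qquad\rho\ge c\delta^{1/3}.\tag{2.8}$$

For $t=j/n$, let $m_j$ be the Stieltjes transform of $F^{W_j}$, and put
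$$f_j(\zeta)=\frac1n\operatorname{Arg}(W_j-z_tI)-\int\arg(x-z_t)\,\nu_t(dx).$$

**Lemma 2.3.** *Suppose $|f_j|\le a$ on $\mathcal Z$. At every $\zeta\in\mathcal Z$ where $\lambda=a/(\rho^2\tau)\le c$,*
$$|m_j(z_t)-w|\le C\lambda^{2/3}\operatorname{Im}w .$$

**Proof.** Write $z=z_t$ and $d=|m_j(z)-w|$ at the given point, and let primes denote derivatives in $\zeta$. We have $f_j=\operatorname{Im}\mathcal L$, where $\mathcal L$ is analytic and $\mathcal L'=-(m_j-w)z'$. Also,
$$|z'|=|v-t/v|\asymp\tau+\sin\varphi,\qquad|z''|\le C,\qquad\operatorname{Im}z\asymp\tau\sin\varphi .$$
Let $\ell=c\operatorname{Im}z/|z'|$ with $c$ small. On the disc of radius $\ell$ about $\zeta$, $|z'|$ at most doubles, and $z_t$ stays within $\frac12\operatorname{Im}z$ of $z$.

In that neighborhood of $z$, the derivative of any Stieltjes transform $m$ is at most $C\operatorname{Im}m(z)/\operatorname{Im}z$ in modulus. So $|m_j-w|\le C(d+\operatorname{Im}w)$ throughout the disc, with the right side evaluated at its center. By Cauchy's estimate, on the disc of radius $\ell/2$,
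$$|\mathcal L'''|\le C(d+\operatorname{Im}w)\,\ell^{-3}\operatorname{Im}z .$$

By convexity, $\mathcal Z$ contains a sector of fixed radius and angle with vertex $\zeta$. For an increment $\zeta_1$ of length $\lambda^{1/3}\ell$ pointing into this sector,
$$2\operatorname{Im}(\mathcal L'(\zeta)\zeta_1)=-3f_j(\zeta)+4f_j(\zeta+\zeta_1)-f_j(\zeta+2\zeta_1)+O\big(\lambda(d+\operatorname{Im}w)\operatorname{Im}z\big).$$
Apply this along the two sides of the sector. Since $a=\lambda\operatorname{Im}w\operatorname{Im}z$ by (2.7), we obtain $\lambda^{1/3}d\le C\lambda(d+\operatorname{Im}w)$. The claim follows. $\square$

We now construct the modified resolvent. Fix an even integer $k\ge10/\varepsilon$, and put
$$\theta=\max\big(E|u|_4^4,\ n^{-1/2+\varepsilon}\big),\qquad\Gamma=\theta^{-2/k},\qquad\delta=K^{10}\theta^2 .$$
We shall choose a large constant $L$, and then a much larger constant $K$. Until they are fixed, $c$ and $C$ do not depend on them. We may assume that $\theta$ is small in terms of $L$ and $K$, since otherwise Theorem 1.2 is trivial.

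Fix $\zeta\in\mathcal Z$. For $j\le p$, write
$$\tau=|v|^2-\frac jn,\qquad\eta=\rho\tau,\qquad h=\frac{\theta}{\sqrt\tau},\qquad s=\frac{h^2}{\rho^2},$$
adding the subscript $j$ when needed. By (2.8), $s\le CK^{-10}$, so $s$ and $h$ are as small as we wish in terms of $L$. Further,
$$\begin{gathered}\rho\ge\theta^{2/3},\qquad\tau\ge\eta\ge\rho^2\tau\ge\theta^2\ge n^{-1+2\varepsilon},\qquad\theta\le Ch,\\ \frac1{n\tau}\le h^2,\qquad\frac1{n\eta}\le n^{-2\varepsilon}h,\qquad\Gamma\le n^{1/k},\qquad\Gamma^3\le\theta^{-1/12}.\end{gathered}\tag{2.9}$$

The state of the construction is a complex symmetric matrix $M$. Put $G=M^{-1}$ and $B=G+I/v$. Initially $M=-vI$, so $B=0$. Step $j$ has three parts.

1. **Reset.** While some column of $B$ has $\ell^k$ norm greater than $\Gamma$, replace that column and the corresponding row of $B$ by zero.
2. **Shift.** Replace $M$ by $M-I/n$.
3. **Add or reject.** With $u=u^{(j)}$, let $Q=u^TBu$. Let $\chi$ be the indicator of the event $\{|Q|\le1/2,\ |Bu|_k\le1\}$. Replace $M$ by $M+\chi(1+w)uu^T$.

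A superscript $-$ refers to the state after part 1, no superscript to the state after part 2, and $+$ to the state after part 3.

The construction preserves the inequality $-\operatorname{Im}(\bar\omega M)\ge\rho\tau I$, where $\tau$ changes from $\tau_{j-1}$ to $\tau_j$ at the shift. For the initial state and for parts 2 and 3, this follows from (2.7). For part 1, use the equivalent form $\operatorname{Im}(\omega G)\ge\rho\tau GG^*$. This form passes to principal submatrices, as does $\operatorname{Im}(\omega G)>0$, and it holds for the scalar $-1/v$. In particular, all the inverses exist, and each of the three states of step $j$ satisfies
$$\|G\|\le\frac1\eta,\qquad GG^*\le\Lambda:=\frac{\rho I+\operatorname{Im}(\omega B)}\eta.\tag{2.10}$$

Without resets and rejections, $M$ would equal $(1+w)(W_j-z_{j/n}I)$ after step $j$. The difference between these two matrices has rank at most the number of rejections plus twice the number of resets.

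With $g=Gu$ and $\psi=\chi/(1+Q)$, the updates are
$$G-G^-=\tfrac1nG^-(I-G^-/n)^{-1}G^-=\tfrac1nG(I+G/n)^{-1}G,\qquad G^+-G=-\psi gg^T.\tag{2.11}$$
Define the potential
$$\Phi=\frac1n\Big(\sum_i|B_{ii}|^2+|B|_k^k+\theta^{-2}\,\#\{\text{resets so far}\}\Big).$$
A reset does not increase $\Phi$, because $\Gamma^k=\theta^{-2}$.

Let $J$ be the first $j$ with $\sup_{\mathcal Z}|f_j|>K\theta^2$, or $J=p$ if there is none. Call step $j$ *regular* if $j\le J$, $\Phi^-\le Lh$, and at most $L^2n\theta^2$ columns have been rejected before it. This is decided by $u^{(1)},\dots,u^{(j-1)}$. At a regular step there have been at most $n\theta^2$ resets.

**Lemma 2.4.** *At a regular step $j$, put $b=\langle B\rangle$ and $\sigma^2=L\theta h+1/(n\tau)$. The following hold conditionally on the earlier columns.*

*(i) $|b|\le C\rho s^{3/5}$ and $E|Q-b|^2+P(\chi=0)\le C\sigma^2$.*

*(ii) $n(\Phi^+-\Phi^-)\le U$ for a function $U$ of $u^{(j)}$ satisfying*
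$$EU\le Ch/\tau,\qquad|U-EU|\le n^{1-c}h,\qquad\operatorname{Var}U\le n^{1-c}h^2/\tau .$$

**Proof.** *(a) The state after the shift.* Apply Lemma 2.3 to $f_{j-1}$, with $\lambda\le Ks\le Cs^{9/10}$. It gives $|m_{j-1}-w|/|1+w|\le C\rho s^{3/5}$.

The matrix $G^-$ differs from its unmodified version by a matrix of rank at most $(L^2+2)n\theta^2$ and norm at most $2/\eta$. Since $\theta^2/\eta=\rho s$, we get $|\langle B^-\rangle|\le C\rho s^{3/5}$.

Now apply Lemma 2.2(ii) to the first formula in (2.11). The shift changes each entry by at most $4\Gamma/(n\eta)$, and the $i$-th diagonal entry by at most $2(\rho+|B_{ii}^-|)/(n\eta)$. It changes $\langle B\rangle$ by at most $2\langle\Lambda^-\rangle/n\le C/(n\tau)$. Also,
$$|B-B^-|_k\le2(\rho n^{1/k}+|B^-|_k)/(n\eta).$$
Let $e_i$ be the coordinate vectors. These estimates and (2.9) give
$$|b|\le C\rho s^{3/5}\le Ch,\qquad|Be_i|_k\le2\Gamma,\qquad\Phi\le CLh\le1 .$$

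By (2.10),
$$|Ge_i|_2^2\le\frac{\rho+|B_{ii}|}\eta\le\frac{C\Gamma}\eta,\qquad|G|_2^2\le\frac{Cn}\tau,\qquad|g|_2^2\le\frac{\rho+|Q|}\eta.\tag{2.12}$$
Hence $|Be_i|_2^2\le C\Gamma/\eta$ and $|B|_2^2\le Cn/\tau$. Lemma 2.1 now gives
$$E|Q-b|^2\le C\sigma^2,\qquad E|Bu|_k^k\le C\theta\Phi+Cn\Big(\frac\Gamma{n\eta}\Big)^{k/2}\le C\sigma^2.\tag{2.13}$$
Markov's inequality proves (i). Note also that $\sigma^2\le CLh^2\le\min(h,\rho^2)$.

*(b) Near isotropy after rejection.* We claim that
$$\beta:=\big\|(I+G/n)^{-1}-nE\psi uu^T\big\|\le C\big(\sqrt L\,h+\theta^{11/12}\big).\tag{2.14}$$
The first matrix is within $2/(n\eta)\le h$ of $I$, so it suffices to bound $nE(\psi-1)uu^T$. We have
$$|\psi-1|\le2|Q|+\mathbf 1\{|Bu|_k>1\}.$$
By (2.2), duality and (2.13), the off-diagonal part of $nE(\psi-1)uu^T$ has $\ell^2$ norm at most
$$C(E|\psi-1|^2)^{1/2}\le C(|b|+\sigma).$$

The $i$-th diagonal entry is $E^i(\psi-1)$, where $P^i$ is the law with density $nu_i^2$. Under $P^i$, we have $E^iu_i^2\le\theta$ and $E^i|u|_4^4=E|u|_4^4\le\theta$. The other $n-1$ coordinates remain exchangeable. So Lemma 2.1 applies to those coordinates of $u'=u-u_ie_i$. From
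$$Q=B_{ii}u_i^2+2u_i(Bu')_i+u'^TBu'$$
we obtain
$$E^i|Q|\le C\Big(\theta\Gamma+\sqrt{\frac{\theta\Gamma}{n\eta}}+|b|+\sigma\Big).$$
As in (2.13),
$$P^i(|Bu|_k>1)\le P^i(2\Gamma|u_i|>\tfrac12)+P^i(|Bu'|_k>\tfrac12)\le C(\theta\Gamma^2+\sigma^2).$$
Together with (2.9), these bounds prove (2.14).

*(c) The first-order term.* The derivative of $n\Phi$ at $B$ is
$$\mathcal D(X)=\operatorname{Re}\sum_{i,l}\big(2\cdot\mathbf 1\{i=l\}+k|B_{il}|^{k-2}\big)\bar B_{il}X_{il}.$$
Use convexity for the shift and Taylor's formula for part 3. By (2.11), $n(\Phi^+-\Phi^-)$ is at most
$$U=\mathcal D\Big(G\big[\tfrac1n(I+G/n)^{-1}-\psi uu^T\big]G\Big)+C\chi(S_1+S_2+S_3),$$
where
$$S_1=|g|_4^4,\qquad S_2=\sum_{i,l}|B_{il}|^{k-2}|g_i|^2|g_l|^2,\qquad S_3=|g|_k^{2k}.$$
By Lemma 2.2(ii), (2.10) and Hölder's inequality,
$$|\mathcal D(GXG)|\le C\|X\|\,n(\rho\sqrt\Phi+\Phi)/\eta .$$
The first term of $U$ thus has expectation at most
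$$\frac{Ch}\tau\Big(\frac{\sqrt L\,\beta}{\sqrt h}+\frac{L\beta}\rho\Big)\le\frac h\tau .$$
Here we used $\beta/\sqrt h\le C(\sqrt{Lh}+\theta^{5/12})$ and $\beta/\rho\le C(\sqrt{Ls}+\theta^{1/4})$.

*(d) The remainders.* Since $|G|_4^4\le|G|_2^2+|G|_k^k\le Cn/\tau$, (2.4) and (2.12) give
$$ES_1\le\frac{C\theta}\tau+\frac{C(\rho^2+\Phi)}{n\eta^2}\le\frac C\tau(\theta+h^2+s\Phi)\le\frac{Ch}\tau .$$

For each $i$, the same bounds give
$$E|g_i|^4\le\frac C{n\tau}\Big(\frac{\theta\Gamma^3}\rho+\frac{\Gamma^2}{n\rho^2\tau}\Big)\le\frac{C(\theta^{1/4}+n^{-\varepsilon})}{n\tau}\le\frac{C\theta^{2\varepsilon}}{n\tau}.$$
Splitting the entries of $B$ at the level $\theta^{\varepsilon/2}$,
$$\sum_{i,l}|B_{il}|^{k-2}\le\theta^{-\varepsilon}|B|_k^k+\theta^{\varepsilon(k-4)/2}|B|_2^2\le CLn\theta^{-\varepsilon}h .$$
Therefore
$$ES_2\le CL\theta^\varepsilon h/\tau\le h/\tau.\tag{2.15}$$

Finally, $g=-u/v+Bu$, so $|g|_k\le C$ when $\chi=1$. Hence $E\chi S_3\le CE|g|_k^k\le C(\theta+\sigma^2)\le Ch$. This proves $EU\le Ch/\tau$.

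*(e) Size and variance.* The part of $U$ that depends on $u$ is bounded in modulus by $C\chi(S_1+\dots+S_5)$, where
$$S_4=\sum_i|B_{ii}||g_i|^2,\qquad S_5=\sum_{i,l}|B_{il}|^{k-1}|g_i||g_l|.$$
When $\chi=1$, (2.12) and Hölder's inequality give
$$S_1+S_4\le C\Gamma/\eta,\qquad S_2\le C(n\Phi)^{1-2/k},\qquad S_3\le C,\qquad S_5\le C(n\Phi)^{1-1/k}.$$
By (2.9) and $nh\ge c\sqrt n$, each of these is at most $n^{1-c}h$. Combined with (d), this also bounds the second moments of $\chi S_1$, $\chi S_2$ and $\chi S_3$ as required.

Next, by (2.12) and (2.13),
$$ES_4^2\le\frac{C\Gamma^2E(\rho+|Q|)^2}{\eta^2}\le\frac{C\Gamma^2}{\tau^2}\le Cn^{1-\varepsilon}\frac{h^2}\tau .$$

For $S_5$, the Cauchy–Schwarz inequality and (2.15) give
$$ES_5^2\le n\Phi\,ES_2\le CL^2\theta^\varepsilon nh^2/\tau.$$
This suffices if $\theta\le n^{-1/15}$. Otherwise we use
$$\chi S_5\le\chi|g|_2^2\,(2\Gamma)^{k-3}\max_i|Be_i|_2^2\le C\theta^{-6}.$$
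Its square is at most $C\theta^{-14}h^2/\tau\le Cn^{14/15}h^2/\tau$. $\square$

**Proof of Theorem 1.2.** *(a) All steps up to $J$ are regular.* Fix $\zeta\in\mathcal Z$. Comparison with integrals gives
$$\sum_{l\le j}\frac{h_l}{\tau_l}\le Cnh_j,\qquad\sum_{l\le j}\frac{h_l^2}{\tau_l}\le Cnh_j^2,\qquad\sum_{l\le p}\big(\sigma_l^2+\rho^2s_l^{6/5}\big)\le CLn\theta^2.\tag{2.16}$$
Let $\sum'$ denote a sum over regular steps. By Lemma 2.4 and Freedman's inequality, with overwhelming probability,
$${\sum_{l\le j}}'U_l\le C_0nh_j\quad\text{and}\quad{\sum_{l\le j}}'(1-\chi_l)\le C_0Ln\theta^2\qquad\text{for all }j\le p.$$
The constant $C_0\ge1$ does not depend on $L$ or $K$. Choose $L=C_0$. Initially $\Phi=0$, resets do not increase $\Phi$, and $h_j$ is increasing. By induction, on this event every step $j\le J$ is regular.

*(b) The argument of the determinant.* Consider $\operatorname{Arg}(\bar\omega M)$ during a regular step. By (2.12), the shift changes it by
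$$-\operatorname{Im}\operatorname{tr}\log(I+G/n)=\operatorname{Im}v^{-1}-\operatorname{Im}b+O(1/(n\tau)).$$
An accepted column multiplies the determinant by $1+(1+w)u^TGu=(1+w)(1+Q)$, which lies in the upper half-plane. It changes $\operatorname{Arg}(\bar\omega M)$ by $\arg(1+w)+\arg(1+Q)$.

Subtract the increment $\arg(1+w)+\operatorname{Im}v^{-1}$ prescribed by (2.6). Up to $O(1/(n\tau))$, what remains is
$$D=\chi\arg(1+Q)-(1-\chi)\arg(1+w)-\operatorname{Im}b .$$
We have $|D|\le C$ and $|D-\operatorname{Im}(Q-b)|\le C(|Q|^2+1-\chi)$. Since $E_{j-1}Q=b$, Lemma 2.4 gives
$$|E_{j-1}D|+E_{j-1}D^2\le C(\sigma^2+\rho^2s^{6/5}).$$
By (2.16) and Freedman's inequality, with overwhelming probability all partial sums $\sum'D_l$ are at most $CLn\theta^2$ in modulus.

Lemma 2.2(i) bounds the effect of the resets, and also the difference between the modified and unmodified matrices. Thus, with overwhelming probability,
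$$|f_J(\zeta)|\le C_1\theta^2,$$
where $C_1$ does not depend on $K$.

On $\mathcal Z$ we have $|\nabla f_j|\le C/\operatorname{Im}z_t\le Cn^2$. Apply the last estimate on a net of mesh $n^{-4}$. With overwhelming probability, $\sup_{\mathcal Z}|f_J|\le(C_1+1)\theta^2$. Choose $K>C_1+1$, and large enough for the earlier steps. The definition of $J$ then forces $J=p$, so
$$\sup_{\mathcal Z}|f_p|\le K\theta^2.\tag{2.17}$$

*(c) The Kolmogorov distance.* Assume (2.17). Take $t=\gamma$ and $\zeta$ on the curve $r=\delta\rho_0(\varphi)^{-2}$ in $\mathcal Z$, and write $z=z_\gamma$. Here $\tau\asymp r$, so (2.7) gives $\operatorname{Im}z\operatorname{Im}w=\rho^2\tau\le C\delta$. Lemma 2.3 gives $|m_p(z)-w|\le\operatorname{Im}w$.

For real $x$, with $\operatorname{arccot}x\in(0,\pi)$,
$$\Big|\pi\mathbf 1\{x\le0\}-\operatorname{arccot}x+\frac x{1+x^2}\Big|\le\frac C{1+x^2}.$$
Substitute $x=(\lambda-\operatorname{Re}z)/\operatorname{Im}z$, and integrate in $\lambda$ against $dF^{W_p}$ and $\nu_\gamma$. This yields
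$$\big|F^{W_p}(\operatorname{Re}z)-\nu_\gamma(-\infty,\operatorname{Re}z]\big|\le|f_p(\zeta)|+C\operatorname{Im}z\,\big(|m_p(z)-w|+\operatorname{Im}w\big)\le C\delta.\tag{2.18}$$

Along the curve, $\varphi$ ranges over an interval $[\varphi_1,\varphi_2]$ whose endpoints satisfy $\min(\varphi,\pi-\varphi)\rho_0^2=\delta$. Put $x(\varphi)=1+\gamma+2\sqrt\gamma\cos\varphi$. Since
$$\operatorname{Re}z=1+\gamma+2\sqrt\gamma\cosh r\cos\varphi,$$
the points covered by (2.18) include all of $[x(\varphi_2),x(\varphi_1)]$.

In the variable $\varphi$, the continuous part of $\nu_\gamma$ has density $2\gamma\sin^2\varphi/(\pi x(\varphi))\asymp\rho_0(\varphi)^2$. Its mass outside $[\varphi_1,\varphi_2]$ is therefore at most $C\delta$.

Both distributions are supported on $[0,\infty)$, and $F^{W_p}(0)\ge(1-\gamma)_+=\nu_\gamma\{0\}$. By monotonicity, (2.18) extends to the whole line. Hence $\Delta^*\le CK^{10}\theta^2$. $\square$

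**Proof of Corollary 1.1.** We may assume $E\xi=0$. From now on, constants may depend on the law of $\xi$. We claim that
$$\theta_n\asymp n^{-1}E\min(\xi^4,n^2).\tag{2.19}$$
The conditioning on non-constant columns is negligible here, because $\theta_n\ge1/n$.

Let $\xi_1,\dots,\xi_n$ be the entries of $x_1$. Let $\mu$ and $S$ be the average and the centered sum of squares of $\xi_2,\dots,\xi_n$. Then
$$y_1(1)^2=\frac{n-1}n\cdot\frac N{S+N},\qquad N=\frac{n-1}n(\xi_1-\mu)^2 .$$

The event $\{S\le Cn,\ |\mu|\le1\}$ is independent of $\xi_1$ and has probability at least $1/2$. This gives the lower bound in (2.19) for the contribution of $|\xi|\ge2$. The bound $\theta_n\ge1/n$ covers the rest.

For the upper bound, $S\ge\frac12\sum_i(\xi_{2i}-\xi_{2i+1})^2$, so $P(S\le cn)\le e^{-cn}$. Off this event,
$$y_1(1)^4\le C\min(\xi_1^4/n^2,1)+C\mu^2/n .$$
Since $E\mu^2\le C/n$, (2.19) follows.

We now combine (2.19) with Theorems 1.1 and 1.2 and the Borel–Cantelli lemma.

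(i) Integrating the tail gives $\theta_n\asymp n^{1-\alpha/2}$. Take $\varepsilon<(3-\alpha)/2$.

(ii) If $E|\xi|^\alpha<\infty$ with $\alpha<3$, then $\theta_n\le Cn^{1-\alpha/2}$. Letting $\alpha\uparrow3$ proves sufficiency. Conversely, the stated rate and Theorem 1.1 force $\theta_n=O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Since $\theta_n\ge cnP(\xi^2\ge n)$, this gives $P(|\xi|>x)=O(x^{-3+2\varepsilon})$.

(iii) Choose $n_1<n_2<\cdots$ so that the numbers $b_l=a_{n_l}^{1/4}+n_l^{-1/4}$ have sum at most one. Let $\xi$ take each of the values $\pm\sqrt{n_l}$ with probability $b_l/(2n_l)$, and the value zero otherwise. Then $E\xi^2\le1$ and $\theta_{n_l}\ge cb_l$. Almost surely, $\Delta_{n_l}\ge ca_{n_l}^{1/2}$ for all large $l$. $\square$

**Proof of Theorem 1.3.** Let $s_j^2=\|x_j-\bar x_je\|^2/n$. Fix a constant $A$ with $A>2x_+$ for all large $n$, and put $\mathcal J=\{j:s_j^2\ge A\}$.

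By the law of large numbers, $\pi_n=P(s_1^2\ge A)\to0$. A column belongs to $\mathcal J$ if it has one entry of modulus at least $2\sqrt{An}$ and another of modulus at most $1$. Hence $\pi_n\ge cn^{1-\alpha/2}$, and $|\mathcal J|/(p\pi_n)\to1$ in probability.

Condition on the unordered entries of each column; these determine $\mathcal J$. Exchangeability gives $E(y_j^Ty_l)^2=1/(n-1)$ for $j\ne l$. The principal submatrix $R_{\mathcal J}$ therefore satisfies
$$E|R_{\mathcal J}-I|_2^2\le|\mathcal J|^2/(n-1).$$
Since $|\mathcal J|/n\to0$ in probability, at least half of its eigenvalues exceed $1/2$ with probability tending to one.

Finally, $S_n\ge\operatorname{diag}(s_j)\,R_n\operatorname{diag}(s_j)$. By the minimax principle, $S_n$ then has at least $|\mathcal J|/2$ eigenvalues above $A/2>x_+$. $\square$
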